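# Safe Repetition Numbers for Termination Prediction of Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The termination predictor of Shen, De Schreye and Voets suspects an infinite derivation once it has seen a chain of $r$ loop goals. We ask how large $r$ must be for the predictor to be right on every instance of a moded query. We answer this for counting loops, whose only recursive clause decrements a counter and updates the other arguments without inspecting them. We construct one fixed counting loop, with polynomially growing goals, such that from any recursively enumerable set $M$ one can compute a moded query whose least safe repetition number is exactly $|M|+2$. For this program, safety of a given $r\ge2$ is therefore $\Pi^0_1$-complete, and existence of a safe $r$ is $\Sigma^0_2$-complete. For counting loops that copy no variable, the least safe number is computable. The main step is a result on words: it is undecidable whether each word of one polynomially growing binary HD0L sequence is a subsequence of the corresponding word of another.

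## 1 Introduction

Termination prediction (Shen et al. 2009) evaluates a query while watching for *loop goals*. These are goals whose selected atom contains the symbols of an ancestor as a subsequence. A repetition number $r$ says how long a chain of loop goals must be before it is taken as evidence of non-termination. The value $r=3$ gave no wrong answer in the experiments of that paper.

For a single terminating concrete query, every sufficiently large $r$ is right, because the derivation tree is finite. A moded query, however, stands for an infinite forest of concrete queries. Suppose the predictor is built into Prolog as a debugging aid, as its authors suggest. One value of $r$ must then serve for all of these queries. We call such a value *safe*, and we ask:

> Given a terminating moded query, what is its least safe repetition number?

To separate this question from the undecidability of termination, we study programs whose termination is obvious. A *counting loop* has a base fact and one recursive clause

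$$p(s(X),Y_1,\dots,Y_m)\leftarrow p(X,T_1,\dots,T_m),$$

where the $T_i$ are terms in the variables $Y_1,\dots,Y_m$. It is a for-loop whose body contains no test. Run symbolically on the moded query, the predictor is right about such a loop for every $r$. On the instances it can be wrong, and we obtain three results.

1. There is a fixed counting loop, with polynomially growing goals, on which the least safe repetition number can be made equal to $|M|+2$ for any given recursively enumerable (r.e.) set $M$. Only the ground arguments of the query vary (Theorem 5.2). In particular, no algorithm decides whether $r=3$ is safe.
2. If no $Y_i$ occurs twice in the body, the least safe repetition number is computable (Theorem 6.2).
3. Termwise comparison of two polynomially growing HD0L sequences in the subsequence order is undecidable, already over two letters (Corollary 4.6). Termwise equality of HD0L sequences is known to be decidable.

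The construction also bears on a question left open by Shen et al. (2009): is the symbolic prediction for a terminating moded query right for all large $r$? It need not be, and whether it is cannot be decided, even for one fixed program (Corollary 5.4).

Section 2 fixes notation. Section 3 reduces safety to a condition on symbol strings. Section 4 proves the results on words, and Section 5 turns them into a logic program. Section 6 treats loops without copying. Related work and open questions follow in Sections 7 and 8.

## 2 Preliminaries

All programs are definite and are run with the leftmost selection rule. Ground terms are built from the symbols of the program and the query. We write $|x|_a$ for the number of occurrences of the letter $a$ in the word $x$.

We write $x\sqsubseteq y$ if $x$ is a *projection*, or subsequence, of $y$. Two standard facts are used throughout.

- **Cancellation.** Each of $zx\sqsubseteq zy$ and $xz\sqsubseteq yz$ is equivalent to $x\sqsubseteq y$.
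- **Greedy matching.** Scan $y$ from left to right, and consume the next letter of $x$ whenever it equals the scanned letter. This consumes the longest prefix of $x$ that is a projection of $y$.

The following notions are from Shen et al. (2009). The *symbol string* of a term or atom lists its symbols from left to right, with all variables replaced by one letter $\mathcal X$. An atom $A$ *loops into* an atom $B$ with the same predicate if the string of $A$ is a projection of that of $B$. A goal is a *loop goal* of an earlier goal if the earlier selected atom is an ancestor of the later one and loops into it.

For $r\ge2$, *LP-check* fires on a derivation when the same clause is applied at $r$ goals, each after the first being a loop goal of the preceding one.

A *moded query* has input modes $\mathcal I$ among its arguments. Its *instances* replace these by ground terms. Its *moded tree* is built by treating the input modes as *input variables*. The variables of a term bound to an input variable become input variables too. A chain of loop goals has the *term-size decrease property* if, between any two consecutive members, an input variable is bound to a compound term containing a variable of the later selected atom.

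The procedure $\mathrm{TPoLP}(P,Q,r)$ builds the tree of $Q$ and acts as follows. We use it without the optional pruning rules.

- If LP-check fires on a chain without the term-size decrease property, it returns *predicted-non-terminating*.
- If LP-check fires on a chain with the property, it skips the clause at that node and continues.
- If it finishes the tree, it returns *terminating* when nothing was skipped, and *predicted-terminating* otherwise.

On a concrete query, it thus returns *predicted-non-terminating* exactly when LP-check fires.

Let $M_0,M_1,\dots$ be a standard numbering of the r.e. subsets of $\mathbb N$. For each $n$, the set $\{\pi:|M_\pi|\le n\}$ is $\Pi^0_1$-complete, and the set $\{\pi:M_\pi\text{ is finite}\}$ is $\Sigma^0_2$-complete (see Soare 1987). By the Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich 1993), there is an integer polynomial $D$ such that $j\in M_\pi$ if and only if $D(\pi,j,\overline z)=0$ has a solution $\overline z$ in natural numbers.

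## 3 A Characterization of Safe Repetition Numbers for Counting Loops

**Definition 3.1.** A *counting loop* is a program $P$ of the form

$$\begin{array}{lr}
p(0,Y_1,\dots,Y_m). & \qquad C_{p_1}\\
p(s(X),Y_1,\dots,Y_m)\leftarrow p(X,T_1,\dots,T_m). & C_{p_2}
\end{array}$$

Here $X,Y_1,\dots,Y_m$ are distinct variables, and the variables of the $T_i$ are among the *registers* $Y_1,\dots,Y_m$. A *loop query* is a moded query $Q=p(\mathcal I,t_1,\dots,t_m)$ with all $t_i$ ground.

Every instance of $Q$ terminates. In the moded tree, every application of $C_{p_2}$ binds an input variable to $s(X)$, and $X$ occurs in the next goal. All chains therefore have the term-size decrease property, and $\mathrm{TPoLP}(P,Q,r)$ predicts termination for every $r$.

**Definition 3.2.** A number $r\ge2$ is *safe* for $P$ and $Q$ if $\mathrm{TPoLP}(P,Q',r)$ returns *terminating* for every instance $Q'$ of $Q$. We write $\rho(P,Q)$ for the least safe number, and put $\rho(P,Q)=\infty$ if there is none.

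The contents of the registers after $n$ applications of $C_{p_2}$ do not depend on the input. Let $w_n$ be the concatenation of their symbol strings. For a constant $\kappa$, define

$$i\prec_\kappa j\quad\Longleftrightarrow\quad i<j\ \text{ and }\ s^{\,j-i}\,\kappa\,w_i\sqsubseteq w_j .$$

**Lemma 3.1.** *Consider the instance with input $s^k(t)$, where the root of $t$ is not $s$. Let $\kappa$ be the last symbol in the string of $t$, let $A_n$ be the atom reached after $n$ applications of $C_{p_2}$, and let $i<j\le k$. If $A_i$ loops into $A_j$, then $i\prec_\kappa j$. The converse holds when $t=\kappa$.*

*Proof.* Let $x$ be the string of $t$, and put $\delta=j-i$. The string of $A_n$ is $p\,s^{k-n}x\,w_n$. By cancellation, $A_i$ loops into $A_j$ if and only if
$$s^\delta x\,w_i\sqsubseteq x\,w_j .$$
For $x=\kappa$, this follows from $i\prec_\kappa j$.

Now assume the displayed relation. Split its left side as $zz'$ with $z\sqsubseteq x$ and $z'\sqsubseteq w_j$. Since $|z|\le|x|$, the word $z$ is a proper prefix of $s^\delta x$. Since $|z|_s\le|x|_s$, the remainder of $s^\delta x$ contains at least $\delta$ letters $s$. It ends in the constant $\kappa$. Hence $s^\delta\kappa\,w_i\sqsubseteq z'\sqsubseteq w_j$. ∎

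Taking $t=\kappa$ and $k$ large shows that $\prec_\kappa$ is transitive.

**Theorem 3.2.** *A number $r\ge2$ is safe for a counting loop and a loop query if and only if there is no constant $\kappa$ with a chain $i_1\prec_\kappa\dots\prec_\kappa i_r$.*

*Proof.* Only $C_{p_2}$ can be applied more than once in a derivation. If LP-check fires on an instance, Lemma 3.1 gives a chain. Conversely, given a chain, take the input $s^k(\kappa)$ with $k>i_r$. Then $C_{p_2}$ is applied at all of $A_{i_1},\dots,A_{i_r}$. Each of these atoms is an ancestor of the next and loops into it, so LP-check fires. ∎

**Example 3.1.** Consider the query $p(\mathcal I,[\,])$ and the two counting loops with recursive clauses

$$P_1:\ \ p(s(X),L)\leftarrow p(X,[0|L]).\qquad\qquad P_2:\ \ p(s(X),L)\leftarrow p(X,[s(0)|L]).$$

They build a list of zeros and a list of ones. For $P_1$, no $w_n$ contains $s$, so $\rho=2$.

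For $P_2$, we have $w_n=(\bullet\,s\,0)^n\,[\,]$, where $\bullet$ is the list constructor. So $i\prec_0j$ for all $i<j$, and $\rho=\infty$. Each $s$ removed from the counter reappears in the list. With $r=3$, the query $p(s(s(s(0))),[\,])$ is already predicted not to terminate.

## 4 Projections between Iterated Words

This section concerns words only. We show that a comparison $u_n\sqsubseteq v_n$ can decode $n$ as a tuple and test arithmetic conditions on it. It can also remember one bit about earlier tests.

**Definition 4.1.** A *triangular system* over an alphabet $\Gamma$ has finitely many ordered registers. Each register has an *initial word* over $\Gamma$ and a *rule*, which is a word of letters and registers. A rule contains its own register at most once and contains no later register.

The value of a register at time $0$ is its initial word. Its value at time $n+1$ is its rule with the values at time $n$ substituted. The sequence of values of a register is called *triangular*. It is *anchored* if the system can be chosen so that every rule and every initial word ends in a letter.

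By induction along the order of the registers, triangular sequences have polynomially bounded length. They are HD0L sequences, that is, sequences $\sigma(\mu^n(x))$ for morphisms $\mu,\sigma$ and a word $x$. Indeed, let $\mu$ send registers to their rules, let $\sigma$ send them to their initial words, and let both fix letters.

**Definition 4.2.** A set $S\subseteq\mathbb N$ is *representable over* $\Gamma$ if $S=\{n:u_n\sqsubseteq v_n\}$ for an anchored sequence $(u_n)$ and a triangular sequence $(v_n)$ over $\Gamma$.

Anchoring will let us pass from words to terms in Section 5. All constructions below are effective, and **the rules they produce never depend on initial words**. This will give us a fixed program.

**Lemma 4.1.**

1. *Triangular sequences are closed under termwise concatenation, under morphic images, and under forming the products $x_0x_1\cdots x_n$. Anchored sequences are closed under termwise concatenation.*
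2. *For every triangular sequence $(x_n)$ there is a function $\nu(n)\ge1$ such that, for every letter $a$, the sequence $a^{\nu(n)}$ is triangular and the sequence $a^{|x_n|+\nu(n)}$ is anchored.*

*Proof.* (1) For concatenation, take the disjoint union of the two systems. Add a register whose rule is the concatenation of the two rules, and likewise for its initial word. For a morphic image, apply the morphism to all letters of the system. For products, add a register $Z$ with initial word $x_0$ and rule $Z\tau$, where $\tau$ is the rule for $(x_n)$.

(2) Form two systems. In the first, replace every letter by $a$. In the second, delete every letter. In both, then append $a$ to every rule and every initial word. By induction on $n$, the length of a register in the first system is its original length plus its length in the second. Let $\nu(n)$ be the length in the second system of the register for $(x_n)$. ∎

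Fix $k\ge1$. Call a tuple $\overline x\in\mathbb N^k$ *sorted* if $x_1\le\dots\le x_k$. Order the sorted tuples by comparing $x_k$ first, then $x_{k-1}$, and so on. This lists them as $\overline x(0),\overline x(1),\dots$.

A *separated inequality* has the form
$$\sum_{j=1}^k g_j(x_j)\le\sum_{j=1}^k h_j(x_j),\tag{1}$$
where the $g_j$ and $h_j$ are polynomials of degree at most two with coefficients in $\mathbb N$.

**Lemma 4.2.** *The set of $n$ such that $\overline x(n)$ satisfies (1) is representable over $\{a,b\}$. The constant terms of the polynomials affect only the initial words.*

*Proof.* The rules $Y\mapsto Yb$ and $Z\mapsto ZYYb$, with empty initial words, generate $b^n$ and $b^{n^2}$. A register with rule $K\mapsto K$ holds a constant word. So $b^{g_j(n)}$ and $b^{h_j(n)}$ are triangular, with the constant terms stored in initial words.

Put $W_0(n)=W'_0(n)=a$, and for $1\le j\le k$ put
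$$W_j(n)=\prod_{x=0}^{n}b^{g_j(x)}\,W_{j-1}(x)\,b^{h_j(x)},\qquad
W'_j(n)=\prod_{x=0}^{n}b^{h_j(x)}\,W'_{j-1}(x)\,b^{g_j(x)} .$$
These sequences are triangular by Lemma 4.1. Induction on $j$ gives three facts.

- In both words, the letters $a$ correspond, in order, to the sorted $j$-tuples with $x_j\le n$.
- The two words contain equally many letters $b$.
- For the letter $a$ belonging to $(x_1,\dots,x_j)$, the number of preceding letters $b$ in $W_j(n)$ minus that in $W'_j(n)$ is $\sum_{i\le j}(g_i(x_i)-h_i(x_i))$.

For the third fact, the factors with $x<x_j$ contribute equally to both counts. The factor with $x=x_j$ contributes $g_j(x_j)-h_j(x_j)$ plus the difference at level $j-1$.

Write $W=W_k(n)$ and $W'=W'_k(n)$. Each contains at least $n+1$ letters $a$, and the $(n+1)$-st belongs to $\overline x(n)$. Let $B$ and $B'$ count the letters $b$ before this occurrence in $W$ and $W'$. Then $\overline x(n)$ satisfies (1) if and only if $B\le B'$.

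Put $\beta=|W|_b$ and $\gamma=|W'|_a$. Apply Lemma 4.1(2) to the triangular sequences $a^{n+1}$, $b^\beta$ and $a^\gamma$, obtaining functions $\nu_1,\nu_2,\nu_3$ of $n$. Define
$$u_n=a^{\,n+1+\nu_1}\;b^{\,\beta+\nu_2}\;a^{\,\gamma+\nu_3},\qquad
v_n=a^{\nu_1}\;W\;b^{\nu_2}\;W'\;a^{\,n+\nu_3}.$$
Then $(u_n)$ is anchored and $(v_n)$ is triangular.

Match the first block of $u_n$ as far left as possible. It ends at the $(n+1)$-st $a$ of $W$. Match the last block as far right as possible. The word $W'a^{n+\nu_3}$ has exactly $n$ more letters $a$ than this block, so the match begins at the $(n+1)$-st $a$ of $W'$.

Between these two positions there are $(\beta-B)+\nu_2+B'$ letters $b$. The middle block fits if and only if $B\le B'$. ∎

**Example 4.1.** For $k=2$ and the inequality $2x_1\le x_2$, we get $W_2(1)=aabbab$ and $W'_2(1)=abaabb$. The three letters $a$ belong to $(0,0)$, $(0,1)$ and $(1,1)$. They are preceded by $0,0,2$ letters $b$ in the first word, and by $0,1,1$ in the second. The differences $0,-1,1$ are the values of $2x_1-x_2$.

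**Lemma 4.3.** *If $a,b\in\Gamma$, the sets representable over $\Gamma$ are closed under intersection and union.*

*Proof.* Let $(u,v)$ and $(u',v')$ represent two sets; we omit the index $n$. By Lemma 4.1 there is $\lambda>|uvu'v'|$ such that $z=a^\lambda b^\lambda a^\lambda$ is anchored. Then $uzu'$ is anchored as well. We claim that
$$\begin{aligned}
uzu'&\sqsubseteq v\,z\,v' &&\Longleftrightarrow\quad u\sqsubseteq v\ \text{ and }\ u'\sqsubseteq v',\\
uzu'&\sqsubseteq v\,z\,uu'\,z\,v' &&\Longleftrightarrow\quad u\sqsubseteq v\ \text{ or }\ u'\sqsubseteq v'.
\end{aligned}$$
The implications from right to left are immediate.

Call the factor $b^\lambda$ of a displayed $z$ its *centre*. If $u\not\sqsubseteq v$, cancellation gives $ua^\lambda\not\sqsubseteq va^\lambda$, and hence $ua^\lambda\not\sqsubseteq va^\lambda b^\lambda$. Any match must then send the centre of $uzu'$ entirely to the right of the first centre of the target word. Symmetrically, if $u'\not\sqsubseteq v'$, it must be sent entirely to the left of the last centre.

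The word $vzv'$ has fewer than $\lambda$ letters $b$ on each side of its centre, so either failure prevents a match. The word $vzuu'zv'$ has fewer than $\lambda$ letters $b$ between its centres, so the two failures together prevent a match. ∎

The negation of a separated inequality is again a separated inequality. Thus every Boolean combination of separated inequalities, evaluated at $\overline x(n)$, defines a set representable over $\{a,b\}$.

This already suffices for undecidability. To count the elements of an r.e. set exactly, we must also select one of the possibly infinitely many Diophantine witnesses for each element. The next lemma supplies the memory needed for this.

**Lemma 4.4.** *Let $S$ and $S'$ be representable over $\{a,b\}$. Define $R\subseteq\mathbb N$ by*
$$0\in R,\qquad n+1\in R\iff n\in(R\cap S)\cup S'.$$
*Then $R$ is representable over $\{a,b,c,d\}$.*

*Proof.* Let $(u_n,v_n)$ represent $S$ and let $(u'_n,v'_n)$ represent $S'$. Put $U_0=V_0=c$ and
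$$U_{n+1}=U_n\;u_n\,c\,u'_n\,c\,d\,c,\qquad
V_{n+1}=V_n\;(d\,v_n\,c\,u_nu'_n\,c)\;(v'_n\,c\,d\,u'_n\,c).$$
Then $(U_n)$ is anchored and $(V_n)$ is triangular. Let $U_\infty$ be the infinite word having all $U_n$ as prefixes.

We match $U_\infty$ greedily and prove the following invariant, which implies the lemma:

> Scanning $V_n$ consumes exactly $U_n$ if $n\in R$. Otherwise it consumes exactly $U_n$ without its final two letters $dc$.

This holds for $n=0$. For the induction step, omit the index $n$, and call the unconsumed part of $U_{n+1}$ *pending*. Recall that $u,v,u',v'$ contain neither $c$ nor $d$. Scanning the first bracket $d\,v\,c\,uu'\,c$ has the following effect.

| Case | Pending before | Pending after |
|---|---|---|
| $n\in R$ and $u\sqsubseteq v$ | $u\,c\,u'\,cdc$ | $dc$ |
| $n\in R$ and $u\not\sqsubseteq v$ | $u\,c\,u'\,cdc$ | $u'\,cdc$ |
| $n\notin R$ | $dc\,u\,c\,u'\,cdc$ | $u'\,cdc$ |

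In the first row, $dvc$ consumes $uc$, and $uu'c$ consumes $u'c$. In the second, $dvc$ consumes a proper prefix of $u$, and $uu'c$ consumes the rest of $uc$. In the third, $dvc$ consumes $dc$, and $uu'c$ consumes $uc$.

Now scan the second bracket $v'\,c\,d\,u'\,c$.

- If $dc$ is pending, it is consumed, and its $c$ is matched by the last scanned letter.
- If $u'cdc$ is pending and $u'\sqsubseteq v'$, then $v'cd$ consumes $u'cd$. The last scanned letter consumes the final $c$.
- If $u'cdc$ is pending and $u'\not\sqsubseteq v'$, then $v'cd$ consumes a proper prefix of $u'$. The factor $u'c$ consumes the rest of $u'c$, which leaves $dc$.

Nothing beyond $U_{n+1}$ is consumed in any case. The first two cases occur exactly when $n\in(R\cap S)\cup S'$. ∎

**Theorem 4.5.** *From $\pi$ one can compute representations of*

1. *a set $E_\pi$ and its complement, both over $\{a,b\}$, such that $E_\pi=\emptyset$ if and only if $M_\pi=\emptyset$;*
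2. *a set $S_\pi$ over $\{a,b,c,d\}$ with $|S_\pi|=|M_\pi|$.*

*In these representations only the initial words depend on $\pi$.*

*Proof.* We first apply Skolem's standard rewriting to $D=0$. Move the negative terms to the other side, name all subexpressions by new unknowns, and express products through $2yy'+y^2+y'^2=(y+y')^2$. This gives a fixed system $\mathcal E(y_1,\dots,y_l)$ whose equations are linear or of the form $y=y'^2$. We have $j\in M_\pi$ if and only if $\mathcal E$ has a solution in $\mathbb N$ with $y_1=\pi$ and $y_2=j$. Call a sorted $l$-tuple a *witness for $j$* if some permutation of it is such a solution.

Put $k=l+2$. Let $E_\pi$ consist of those $n$ for which, with $\overline x=\overline x(n)$, the tuple $(x_1,\dots,x_l)$ is a witness for $x_{l+2}-x_{l+1}$. This is a disjunction, over the permutations $\overline y$ of $(x_1,\dots,x_l)$, of the conditions
$$\mathcal E(\overline y),\qquad y_1=\pi,\qquad y_2+x_{l+1}=x_{l+2}.$$
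It is therefore a Boolean combination of separated inequalities, and $\pi$ occurs only in constant terms. Every witness for $j$ extends to the sorted $k$-tuple $(x_1,\dots,x_l,x_l,x_l+j)$. Lemmas 4.2 and 4.3 now give (1).

For (2), divide $\mathbb N$ into the intervals on which the pair $(x_{l+1},x_{l+2})$ is constant. Within the interval for $(B,B+j)$, the first $l$ coordinates run in order through all sorted $l$-tuples with $x_l\le B$. These form an initial segment of the list of all sorted $l$-tuples. An index is the last of its interval exactly when $x_1=x_{l+1}$.

Apply Lemma 4.4 with $S=\mathbb N\setminus E_\pi$ and $S'=\{n:x_1(n)=x_{l+1}(n)\}$. The resulting set $R$ contains $n$ exactly when no earlier index in the interval of $n$ belongs to $E_\pi$. Put
$$S_\pi=R\cap E_\pi\cap\{n:x_l(n)=x_{l+1}(n)\}.$$
This set is representable by Lemma 4.3.

An index $n$ belongs to $S_\pi$ exactly when $\overline x(n)=(x_1,\dots,x_l,x_l,x_l+j)$, where $(x_1,\dots,x_l)$ is the first witness for $j$. There is one such index for each $j\in M_\pi$, and none for other $j$. ∎

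A D0L sequence is an HD0L sequence in which $\sigma$ is the identity.

**Corollary 4.6.** *For pairs of polynomially growing HD0L sequences:*

1. *over two letters, "$u_n\sqsubseteq v_n$ for some $n$" is $\Sigma^0_1$-complete, and "$u_n\sqsubseteq v_n$ for all $n$" is $\Pi^0_1$-complete;*
2. *over four letters, "$u_n\sqsubseteq v_n$ for only finitely many $n$" is $\Sigma^0_2$-complete.*

*The same three problems have the same complexity for polynomially growing D0L sequences over arbitrary finite alphabets.*

*Proof.* Each single comparison is decidable, which gives the upper bounds. For hardness, use $E_\pi$, its complement, and $S_\pi$.

For D0L sequences, write these representations as $u_n=\sigma(\mu^n(x))$ and $v_n=\sigma'(\mu'^n(x'))$. Rename letters so that $\mu$ and $\mu'$ act on alphabets $\Delta$ and $\Delta'$ disjoint from each other and from $\Gamma$. By anchoring, $\sigma$ erases no letter. Let $z$ be the concatenation of all $\mu(y)$ with $y\in\Delta$, and let $\eta$ be the morphism that puts $z$ before each letter of $\Gamma$. Define
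$$G(y)=\mu(y)\,\sigma(y)\quad(y\in\Delta),\qquad H(y)=\mu'(y)\,\eta(\sigma'(y))\quad(y\in\Delta'),$$
and let $G$ and $H$ erase all other letters.

Then $G^{n+1}(x)=G(\mu^n(x))$ is $u_n$ with a projection of $z$ inserted before each letter. Deleting the letters of $\Delta'$ from $H^{n+1}(x')$ leaves $\eta(v_n)$. So $u_n\sqsubseteq v_n$ implies $G^{n+1}(x)\sqsubseteq H^{n+1}(x')$. The converse follows by deleting all letters outside $\Gamma$. Both new sequences grow polynomially, because the systems are triangular. ∎

## 5 A Counting Loop with Prescribed Safe Repetition Numbers

LP-check compares goals at different times, whereas a representation compares two words at the same time. We connect the two by making the loop keep a log. At step $i$ it records its registers, with $v_i$ in place of $u_i$, and marks the entry with one symbol $s$. These symbols force the registers of step $i$ to be matched against that entry in every later goal.

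**Lemma 5.1.** *From a representation of $S$ over $\{a,b,c,d\}$ one can compute a counting loop $P$ and a loop query $Q$ with the following properties.*

1. *$i\prec_0j$ if and only if $i<j$ and $i\in S$. Every other relation $\prec_\kappa$ is contained in $\prec_0$.*
2. *$P$ depends only on the rules of the representation. The only function symbols used are a binary $f$, a unary $s$, and the constants $0,a,b,c,d,e$.*
3. *After $n$ steps from an instance $Q'$, the goal has size at most $|Q'|$ times a polynomial in $n$ that depends only on $P$.*

*Proof.* Reverse all rules and initial words. This reverses $u_n$ and $v_n$ and does not change $S$. Every rule and initial word of the system for $(u_n)$ now *begins* with a letter. Take the registers of the two systems to be disjoint.

*From words to terms.* Put $\langle t\rangle=t$ and $\langle t_1,\dots,t_h\rangle=f(t_1,\langle t_2,\dots,t_h\rangle)$. We read letters as constants and registers as variables.

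In the system for $(u_n)$, translate each rule or initial word $x_1\cdots x_h$ into the term $\langle x_1,\dots,x_h\rangle$. By induction, the string of every register value ends in a letter, begins with at most one $f$, and has no factor $fff$. Indeed, the first item of each list is a letter, and the list construction puts at most one $f$ before each item. Thus the string $\hat u_n$ of the output register $U$ is $u_n$ with at most two symbols $f$ inserted before each letter.

In the system for $(v_n)$, first replace each letter $x$ by $f(f(x,0),0)$. Then translate each resulting list $x_1,\dots,x_h$ into $\langle x_1,\dots,x_h,0\rangle$. The string $\hat v_n$ of the output register $V$ is $v_n$ with symbols $f$ and $0$ inserted, and each letter of $v_n$ is immediately preceded by $ff$. It follows that
$$u_n\sqsubseteq v_n\quad\Longleftrightarrow\quad\hat u_n\sqsubseteq f\,\hat v_n ,\tag{2}$$
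where the implication from right to left is obtained by deleting $f$ and $0$.

*The loop.* Let $\overline Y$ list the registers of both systems other than $U$; it includes $V$. Let $\overline T$ and $T_U$ be the translated rules, and let $\overline t$ and $t_U$ be the translated initial words. The recursive clause and the query are
$$p(s(X),\overline Y,E,U,L)\leftarrow p\bigl(X,\ \overline T,\ e,\ T_U,\ s(\langle0,\overline Y,e,V,L\rangle)\bigr),$$
$$Q=p(\mathcal I,\ \overline t,\ e,\ t_U,\ 0).$$
Property (2) of the lemma is clear. Put $L$ last in the order of the registers. Each register then depends on itself at most once and otherwise on earlier registers, which gives property (3).

*Its loop goals.* Let $y_n$ and $\ell_n$ be the strings of $\overline Y$ and $L$ at time $n$. Then
$$w_n=y_n\,e\,\hat u_n\,\ell_n,\qquad \ell_{n+1}=s\,y'_n\,e\,f\,\hat v_n\,\ell_n ,$$
where $y'_n$ is $0\,y_n$ with some symbols $f$ inserted. None of $y_n,y'_n,\hat u_n,\hat v_n$ contains $s$ or $e$.

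Let $i<j$. After cancelling the common suffix $\ell_i$, the condition $i\prec_\kappa j$ becomes
$$s^{\,j-i}\,\kappa\,y_i\,e\,\hat u_i\ \sqsubseteq\ y_j\,e\,\hat u_j\;(s\,y'_{j-1}\,e\,f\,\hat v_{j-1})\cdots(s\,y'_i\,e\,f\,\hat v_i).$$
The right side contains exactly $j-i$ symbols $s$, and the prefix $s^{j-i}$ uses all of them. The condition is therefore equivalent to
$$\kappa\,y_i\,e\,\hat u_i\ \sqsubseteq\ y'_i\,e\,f\,\hat v_i .$$
Each side contains exactly one $e$. So this holds if and only if $\kappa y_i\sqsubseteq y'_i$ and $\hat u_i\sqsubseteq f\hat v_i$. The first condition holds for $\kappa=0$. By equation (2), the second says that $i\in S$. ∎

We can now prove the main theorem.

**Theorem 5.2.** *There is a fixed counting loop $P_*$, with polynomially growing goals, such that from every $\pi$ one can compute a loop query $Q_\pi$ with*
$$\rho(P_*,Q_\pi)=|M_\pi|+2 .$$
*Both sides are $\infty$ when $M_\pi$ is infinite.*

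*Proof.* Apply Lemma 5.1 to the set $S_\pi$ of Theorem 4.5. The rules do not depend on $\pi$, so neither does the program.

A sequence $i_1<\dots<i_r$ is a $\prec_0$-chain exactly when $i_1,\dots,i_{r-1}\in S_\pi$, and the other constants give no further chains. By Theorem 3.2, $r$ is safe if and only if $|S_\pi|\le r-2$. Finally, $|S_\pi|=|M_\pi|$. ∎

**Corollary 5.3.** *The following hold for loop queries to $P_*$, and also when the counting loop is part of the input.*

1. *For every fixed $r\ge2$, deciding whether $r$ is safe is $\Pi^0_1$-complete.*
2. *Deciding whether some $r$ is safe is $\Sigma^0_2$-complete.*
3. *No computable function of the input bounds $\rho$ whenever $\rho$ is finite.*

*Proof.* Theorem 3.2 expresses safety of $r$ as a $\Pi^0_1$ statement. This gives the upper bounds in (1) and (2). Hardness follows from Theorem 5.2 and the index sets of Section 2.

For (3), associate with a Turing machine the r.e. set that is $\{0,\dots,t\}$ if the machine halts after $t$ steps, and is empty otherwise. This set is always finite. A computable bound on $\rho$ would bound $t$, and so decide the halting problem. ∎

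We turn to the question of Shen et al. (2009) about the moded tree. As literally posed, it has a short negative answer.

**Example 5.1.** The program
$$p(0,Y).\qquad p(s(X),Y)\leftarrow p(Y,X).$$
terminates for $p(\mathcal I,V)$, since the input shrinks every second step. All selected atoms in its moded tree have the string $p\mathcal X\mathcal X$, so LP-check fires on the first $r$ goals of the infinite branch. The second step binds no input variable. Hence the answer is *predicted-non-terminating* for every $r\ge3$.

One could repair this example by requiring a decrease only at some steps of the chain. The next result survives such a repair, because the offending chain consists of ground goals.

**Corollary 5.4.** *There is a fixed definite program with a computable family of terminating moded queries $Q^+_\pi$ such that TPoLP is wrong on $Q^+_\pi$ for every $r\ge2$ if $M_\pi=\emptyset$, and is right for all sufficiently large $r$ otherwise.*

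*Proof.* Apply Lemma 5.1 to $S=\mathbb N\setminus E_\pi$. This gives a fixed counting loop and a query $p(\mathcal I,\overline t)$. Add the clauses
$$q(X,\overline Y)\leftarrow nat(X),\,p(s(X),\overline Y).\qquad nat(0).\qquad nat(s(X))\leftarrow nat(X).$$
The query $Q^+_\pi=q(\mathcal I,\overline t)$ terminates.

In its moded tree, the recursive clause for $nat$ is skipped at the $r$-th call, on a chain with the term-size decrease property. The calls to $p$ that follow are $p(s^k(0),\overline t)$ for $1\le k\le r$. They are ground, so LP-check firing below one of them gives *predicted-non-terminating*.

Such a call applies $C_{p_2}$ exactly $k$ times. So LP-check fires exactly when $k=r$ and $0\prec_01\prec_0\dots\prec_0r-1$. This says that $\{0,\dots,r-2\}$ is disjoint from $E_\pi$. It holds for all $r$ if $M_\pi=\emptyset$, and fails for all large $r$ otherwise. ∎

## 6 An Algorithm for Copy-Free Counting Loops

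The construction of $P_*$ duplicates registers. We show that duplication is necessary.

**Definition 6.1.** A counting loop is *copy-free* if each register occurs at most once in the body of its recursive clause.

**Lemma 6.1.** *For a copy-free counting loop and a loop query, each relation $\prec_\kappa$ is effectively definable in Presburger arithmetic.*

*Proof.* Draw an edge $Y_j\to Y_i$ when $Y_j$ occurs in $T_i$. Each vertex has at most one outgoing edge, so no edge leaves a cycle. A register outside the cycles is therefore constant from time $m$ on. The term for a register on a cycle contains its predecessor on that cycle once, and otherwise only registers outside the cycles.

Put $h=m!$. It follows that there are computable words $x_i,z_i$ such that the string $y_i(n)$ of $Y_i$ satisfies $y_i(n+h)=x_i\,y_i(n)\,z_i$ for all $n\ge m$. Hence, for $m\le n<m+h$ and $t\ge0$,
$$w_{n+ht}=\prod_{i=1}^m x_i^{\,t}\;y_i(n)\;z_i^{\,t}.$$
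After a finite case distinction, $i\prec_\kappa j$ is thus a projection relation between two products of powers of fixed words. The exponents are Presburger-definable from $i$ and $j$.

For two such products, the exponent vectors satisfying the relation form an effectively semilinear set. To see this, let a finite automaton guess both words and a match between them. Whenever it starts another repetition of one of the fixed words, it emits a symbol naming that power. The Parikh image of the emitted language is the required set, and Parikh's theorem (1966) applies. Semilinear sets are Presburger-definable. ∎

Presburger arithmetic is decidable and has effective quantifier elimination once congruences are allowed (Presburger 1929). Lemma 6.1 therefore decides safety of a given $r$. It remains to recognize the case $\rho=\infty$.

**Algorithm 6.1** (*Computing the least safe repetition number*).

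*Input:* a copy-free counting loop $P$ and a loop query $Q$.

*Output:* $\rho(P,Q)$.

1. For each constant $\kappa$, compute a quantifier-free formula $\Phi_\kappa(i,\delta)$ expressing $i\prec_\kappa i+\delta$, built from congruences and inequalities $\alpha i+\beta\delta\ge\gamma$. Let $q\ge1$ be a common multiple of all moduli. Let the integer $\Lambda\ge2$ exceed every sum $|\alpha|+|\beta|+|\gamma|$.
2. Call $(i,\delta)$ *far* if $i\ge\Lambda$ and $\delta\ge\Lambda i$. Call it *near* if $\delta\ge\Lambda$ and $i\ge\Lambda\delta$. If some $\Phi_\kappa$ has a far or near solution with $q\mid\delta$, return $\infty$.
3. Otherwise, test $r=2,3,\dots$ and return the first $r$ for which no $\prec_\kappa$ has a chain of $r$ elements.

**Theorem 6.2.** *Algorithm 6.1 terminates and returns $\rho(P,Q)$ for every copy-free counting loop $P$ and loop query $Q$.*

*Proof.* All tests are Presburger sentences. On far pairs, each inequality has a constant truth value. This value is determined by the sign of $\beta$ if $\beta\ne0$, by the sign of $\alpha$ if $\beta=0\ne\alpha$, and by $\gamma$ otherwise. The same holds for near pairs, with $\alpha$ and $\beta$ exchanged. On pairs of either kind with $q\mid\delta$, the truth of $\Phi_\kappa$ thus depends only on $i\bmod q$.

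Suppose step 2 finds a solution $(i,\delta)$. If it is far, take a sequence in the residue class of $i$ with $i_0\ge\Lambda$ and $i_{t+1}\ge(\Lambda+1)i_t$. If it is near, take one with $i_0\ge q\Lambda^2$ and $i_{t+1}=i_t+q\Lambda$. Either sequence is an infinite $\prec_\kappa$-chain, so $\rho=\infty$.

Suppose step 2 finds no solution, and consider a finite chain. Discard its elements below $\Lambda$, keep a largest residue class modulo $q$, and then keep every $\Lambda$-th element. By transitivity, any two remaining elements $i<j$ are related. Their difference is a multiple of $q$ and is at least $\Lambda$. The pair $(i,j-i)$ is neither near nor far, so
$$(1+1/\Lambda)\,i<j<(\Lambda+1)\,i .$$
If $N\ge1$ elements remain, then $(1+1/\Lambda)^{N-1}<\Lambda+1$. This bounds $N$, and hence the length of the original chain, in terms of $q$ and $\Lambda$. So step 3 terminates, and its answer is correct by Theorem 3.2. ∎

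## 7 Related Work

Loop checking was put on a general footing by Bol et al. (1991). Loop goals come from Shen et al. (2003). Moded trees, LP-check and the predictor are due to Shen et al. (2009), who observe that each terminating concrete query has a sufficient repetition number. We are not aware of earlier work on one number sufficient for all instances of a moded query.

Termination is undecidable for a single binary clause when repeated variables are allowed in the clause and the query (Devienne et al. 1993). In a counting loop, termination is immediate and the registers never affect control. The undecidability found here comes from the comparison of atoms. Homeomorphic embedding, the usual test in partial deduction (Leuschel 1998), never fires on an instance of a counting loop, since it compares the shrinking first arguments with each other.

The closest work on words concerns compressed strings. Lifshits and Lohrey (2006) studied the subsequence problem for two words given by straight-line programs, and Lohrey (2026) proved it PSPACE-complete over two letters. Those results concern one pair of words. Corollary 4.6 concerns an infinite sequence of pairs, in which the same rules must be used at every level. The idea of combining subsequence tests by Boolean gadgets, used in Lemma 4.3, appears in Lifshits and Lohrey. Lemma 4.4 is similar in spirit to the simulation of branching programs by string alignments (Abboud et al. 2016).

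Termwise equality of HD0L sequences is decidable (Ruohonen 1986; Honkala 2000), so replacing equality by projection changes the nature of the problem. Letting an index encode a candidate Diophantine solution is a known way to prove undecidability for $k$-regular sequences (Allouche and Shallit 1992; Krenn and Shallit 2022). Such a sequence has direct access to the digits of its index. An HD0L sequence does not, and in Lemma 4.2 the matching itself does the decoding. Halfon et al. (2017) encode Diophantine equations in the existential theory of the subword order with constants. Their formulas quantify over arbitrary words and combine many comparisons.

## 8 Conclusion and Future Work

For a fixed counting loop with polynomially growing goals, the least safe repetition number can equal the size of any given r.e. set plus two. It can be neither computed nor computably bounded, and its finiteness is $\Sigma^0_2$-complete. For copy-free counting loops it is computable.

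The program $P_*$ comes from a universal Diophantine equation and is large, so the theorem does not measure how often $r=3$ fails in practice. Example 3.1 does show that failures occur on very small programs.

Copy-free loops have linearly growing goals, while the degree of growth of $P_*$ is a large constant. We do not know the least degree at which safety becomes undecidable. The quadratic case is the first to examine.
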